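\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem*{restated}{Theorem 1}
\newtheorem{definition}{Definition}

\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\nes}{\hat{x}_{NES}}
\newcommand{\lsq}{\hat{x}_{LSQ}}

\title{Randomize the Gradient: A Short Proof of the \\ Equivalence of NES and Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Ilyas, Engstrom and M\k{a}dry that compares two ways
of estimating a $d$-dimensional gradient from $k$ Gaussian queries: natural
evolution strategies (NES) and minimum-norm least squares. We give a short,
self-contained proof. One change of variables shows that the inner products of
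the two estimates with the gradient have a ratio distributed exactly as
$\chi^2_d/d$, and one application of Markov's inequality finishes the argument.
No matrix concentration or union bound is needed. The proof also improves the
original error bound $O\big(\sqrt{(k/d)\log^3(k/p)}\big)$, at failure probability
$p$, to a relative error of $2\sqrt{\log(1/p)/d}$ for every $k$.
\end{abstract}

\section{Introduction}
An attacker who can only evaluate the loss of a classifier can still run a
gradient-based attack, by measuring directional derivatives and assembling them
into an estimate of the gradient. The NES attack of Ilyas et al.~\cite{IEAL18}
does this by summing random Gaussian directions, each weighted by its
measurement. A classical alternative is to return the shortest vector that is
consistent with all the measurements.

Ilyas, Engstrom and M\k{a}dry~\cite[Theorem 1]{IEM18} show that the second method
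gains little over the first when the number of queries is small compared with
the dimension. This is the main theorem of their paper, and it motivates their
turn to gradient priors. Its proof, however, controls the entire spectrum of the
Gram matrix of the queries. It combines a Neumann series, an eigenvalue tail
bound of Gittens and Tropp~\cite{GT11}, a near-orthogonality estimate for random
directions, and a bound on the length of every query.

\subsection{Our contributions}
We show that these tools become unnecessary once we study the \emph{ratio} of
the two quantities in the theorem instead of their difference. Specifically:
\begin{enumerate}
  \item We compute the exact law of this ratio, using only that a linear image
  of a Gaussian vector is Gaussian.
  \item We deduce the theorem of~\cite{IEM18}, with its explicit constants, from
  a one-line tail bound. The proof invokes no outside concentration result.
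  \item We obtain at no extra cost a stronger bound, which is relative, does not
  depend on the number of queries, and has the best possible constant
  (Table~\ref{tab:summary}).
\end{enumerate}

\begin{table}[h]
\centering
\caption{Upper bounds on $\inner{\lsq}{g}-\inner{\nes}{g}$ that hold with
probability at least $1-p$, for $k$ queries in dimension $d$, and the random
quantities that each proof has to control.}
\label{tab:summary}
\medskip
\begin{tabular}{@{}lp{6.4cm}l@{}}
\toprule
\textbf{Proof} & \textbf{Quantities controlled} & \textbf{Bound} \\
\midrule
\cite{IEM18} & Extreme eigenvalues of a $k\times k$ matrix, angles among $k+1$
vectors, and $k$ norms & $O\big(\sqrt{(k/d)\log^3(k/p)}\big)\,\norm{g}^2$ \\
\addlinespace
\textbf{This work} & One $\chi^2$ variable, from one side &
$2\sqrt{\log(1/p)/d}\;\inner{\lsq}{g}$ \\
\bottomrule
\end{tabular}
\end{table}

\section{NES, least squares, and the gradient estimation problem}
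We work in the model of~\cite[Appendix A]{IEM18}. Norms are Euclidean,
logarithms are natural, and $\chi^2_d$ denotes a sum of $d$ squared independent
standard Gaussians.

\subsection{The two estimators}
Fix a gradient $g\in\mathbb{R}^d$. Draw independent queries
$\delta_1,\dots,\delta_k\sim\mathcal{N}(0,\frac1d I_d)$, and let $A$ be the
$k\times d$ matrix with these rows. We observe $y=Ag$.

\begin{definition}[NES and least-squares estimators]
The NES estimator is $\nes=A^Ty$. The least-squares estimator $\lsq$ is the
solution of $Ax=y$ that has the smallest norm.
\end{definition}

Thus $\lsq$ is the orthogonal projection of $g$ onto the row space of $A$, and so
\begin{equation}\label{eq:proj}
  0\le\inner{\lsq}{g}\le\norm{g}^2 .
\end{equation}
When $k\le d$, which is the case of interest, $AA^T$ is almost surely invertible
and $\lsq=A^T(AA^T)^{-1}y$.

\subsection{The equivalence theorem}
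In its precise form, Theorem~1 of~\cite{IEM18} says that with probability at
least $1-p$,
\begin{equation}\label{eq:original}
  \inner{\lsq}{g}-\inner{\nes}{g}\le
  8\sqrt{\frac{2k}{d}\log^3\Big(\frac{2k+2}{p}\Big)}
  \Big(1+\frac{\kappa}{\sqrt d}\Big)\norm{g}^2,
\end{equation}
where $\kappa=2\sqrt{\log(2k(k+1)/p)}$. The right-hand side is summarized there
as $O\big(\sqrt{(k/d)\log^3(k/p)}\big)\norm{g}^2$. The statement is empty for
$p\ge1$. Appendix~\ref{app:proofs} contains the complete proof of the following
strengthening.

\begin{theorem}[NES and least squares equivalence, relative form]\label{thm:main}
For all $k,d\ge1$, $g\in\mathbb{R}^d$ and $0<p<1$, with probability at least $1-p$,
\[
  \inner{\lsq}{g}-\inner{\nes}{g}\le 2\sqrt{\frac{\log(1/p)}{d}}\;\inner{\lsq}{g}.
\]
In particular, \eqref{eq:original} holds, even with $\kappa=0$.
\end{theorem}

For example, take the ImageNet-scale dimension $d=300{,}000$ used
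in~\cite{IEM18}. Whatever the number of queries, with probability at least $0.99$
the inner product achieved by NES is at least $99.2\%$ of that achieved by least
squares.

\section{Equivalence with a random gradient}
Why should the spectrum of $AA^T$ be irrelevant? In terms of the whitened
measurements $h=(AA^T)^{-1/2}y$, the two inner products are $\norm{h}^2$ and
$\norm{A^Th}^2$. We therefore need to know how much $A^T$ stretches a single
vector. This would be easy if that vector were independent of $A$, but $h$ is
built from $A$. A spectral bound sidesteps the dependence by handling all vectors
at once.

\paragraph{Removing the dependence} By rotation invariance, the stretch factor
has the same law for every nonzero gradient. We may thus let the gradient be a
standard Gaussian vector. Then $h$ is standard Gaussian whatever $A$ is, which
means that it \emph{is} independent of $A$. The stretch factor is now distributed
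as the length of one query.

\paragraph{Sharpness} Because this law is exact, it also shows that
Theorem~\ref{thm:main} is tight. Fix $p<1/2$ and let $d\to\infty$ with $k\le d$.
By the central limit theorem, the smallest valid coefficient of $\inner{\lsq}{g}$
is asymptotic to $z_p\sqrt{2/d}$, where $z_p$ is the upper $p$-quantile of
$\mathcal{N}(0,1)$. Since $z_p\sim\sqrt{2\log(1/p)}$ as $p\to0$, the constant $2$
cannot be lowered.

\section{Related work}
Earlier work relevant to our proof falls into two lines: comparisons of gradient
estimators, and the distribution theory of Gaussian matrices.

In the first line, the closest work is~\cite{IEM18} itself, which contains the
only written proof of \eqref{eq:original} that we know. (That paper also states
optimality properties of least squares and develops a bandit attack. These are
separate results, which we neither use nor revisit.) Lin, Song and
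Xu~\cite{LSX25} study the same two estimators, up to scaling. They compute mean
squared errors and convergence rates, and they explain the agreement of the
estimators for $k\ll d$ by concentration of the Gram matrix, as~\cite{IEM18} does.
Raisbeck et al.~\cite{RAW20} compare evolution strategies with finite differences
in high dimension.

Our techniques come from the second line. Trading a random subspace for a random
vector is the usual first step towards the Johnson--Lindenstrauss lemma, as in
Dasgupta and Gupta~\cite{DG03}. Conditioning on an independent direction is the
classical way to derive the law of Hotelling's $T^2$; see Wijsman~\cite{Wij57} and
Muirhead~\cite[Section 3.2]{Mui82}. There $y$ is independent of $A$, and
$d\norm{y}^2/y^T(AA^T)^{-1}y$ is $\chi^2_{d-k+1}$, whereas our $y=Ag$ leads to
$\chi^2_d$. Whitening a sketch is standard (see Sao~\cite{Sao26} for a recent
use). Our ratio law can also be derived from the classical independence of the
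two polar factors of a Gaussian matrix, so we do not claim it as new distribution
theory. The $\chi^2$ tail bound that we rederive is a case of Laurent and
Massart~\cite[Lemma 1]{LM00}. Our contribution is the observation that the
equivalence theorem reduces to this single scalar.

The second line also offers another route to \eqref{eq:original}. One can discard
the nonnegative term $\inner{\nes}{g}$ and bound $\inner{\lsq}{g}$ using
\eqref{eq:proj} and the tail estimate for random projections
in~\cite[Lemma 2.2]{DG03}. This moves the work into that lemma, which is proved by
passing to a Gaussian vector and optimizing a Chernoff bound for a weighted
difference of two $\chi^2$ variables. The resulting tail must then be inverted.
That route also says nothing about NES, since it applies equally to the estimator
that always returns zero. Our proof needs no tail estimate for the projection,
and its relative bound does compare the two methods.

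\section{Conclusion}
The equivalence of NES and least squares follows from an identity in law: for
$k\le d$, the ratio of their inner products with the gradient is distributed as
the squared length of one query. Making the gradient random exposes this identity
in a few lines. The theorem of~\cite{IEM18} then follows, in a sharper form, from
the fact that a Gaussian vector is rarely short.

\appendix
\section{Proofs}\label{app:proofs}

\begin{restated}[NES and least squares equivalence, relative form]
Let $k,d\ge1$, $g\in\mathbb{R}^d$ and $0<p<1$, and put $t=2\sqrt{\log(1/p)/d}$.
With probability at least $1-p$,
\[
  \inner{\lsq}{g}-\inner{\nes}{g}\;\le\; t\,\inner{\lsq}{g}
  \;\le\; 8\sqrt{\frac{2k}{d}\log^3\Big(\frac{2k+2}{p}\Big)}\,\norm{g}^2 .
\]
\end{restated}

\begin{proof}
We may assume $g\ne0$. Suppose $k\le d$, and let $h=(AA^T)^{-1/2}Ag$, which is
almost surely defined and nonzero. Then
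\[
  \inner{\lsq}{g}=g^TA^T(AA^T)^{-1}Ag=\norm{h}^2,
  \qquad
  \inner{\nes}{g}=\norm{Ag}^2=h^TAA^Th=\norm{A^Th}^2 .
\]
So, with $u=h/\norm{h}$,
\[
  R=R(A,g):=\frac{\inner{\nes}{g}}{\inner{\lsq}{g}}=\norm{A^Tu}^2 .
\]

We first find the law of $R$. For $c>0$ and any orthogonal matrix $U$, we have
$R(A,cUg)=R(AU,g)$, and $AU$ has the same law as $A$. Hence the law of $R$ is the
same for all $g\ne0$, and we may compute it with $g\sim\mathcal{N}(0,I_d)$ drawn
independently of $A$. Given $A$, the vector $h$ is then a centered Gaussian with
covariance
\[
  (AA^T)^{-1/2}AA^T(AA^T)^{-1/2}=I_k .
\]
This does not depend on $A$, so $h$, and with it $u$, is independent of $A$. Given
the unit vector $u$, we thus have
$A^Tu=\sum_iu_i\delta_i\sim\mathcal{N}(0,\frac1dI_d)$. Therefore $R\sim\chi^2_d/d$.

Now return to the fixed $g$. A standard Gaussian $\xi$ has
$\mathbb{E}\,e^{-t\xi^2/2}=(1+t)^{-1/2}$. Markov's inequality and
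$\log(1+t)\ge t-t^2/2$ give
\[
  \Pr(R\le1-t)\le e^{dt(1-t)/2}\,\mathbb{E}\,e^{-dtR/2}
  =\exp\Big(\frac d2\big(t-t^2-\log(1+t)\big)\Big)\le e^{-dt^2/4}=p .
\]
(If $k>d$, then $\lsq=g$ almost surely, so $R=\norm{Ag}^2/\norm{g}^2\sim\chi^2_k/d$.
This is stochastically larger than $\chi^2_d/d$, and the same bound holds.)

So with probability at least $1-p$,
\[
  \inner{\lsq}{g}-\inner{\nes}{g}=(1-R)\,\inner{\lsq}{g}\le t\,\inner{\lsq}{g}.
\]
The second inequality of the theorem follows from \eqref{eq:proj} and
$\log\frac{2k+2}{p}\ge\max\{1,\log\frac1p\}$.
\end{proof}

\section{Omitted Remarks}
Neither remark below is needed for Theorem~\ref{thm:main} or for
\eqref{eq:original}.

\paragraph{The asymptotic form} Whenever $k/p$ is bounded away from $1$, we have
$t=O\big(\sqrt{(k/d)\log^3(k/p)}\big)$, which is the abbreviated bound
of~\cite{IEM18}. That bound holds with an absolute constant even in the remaining
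corner $k=1$, $p\to1$. Indeed, $c_0=\inf_d\Pr(\chi^2_d\ge d)$ is positive, because
each term is positive and the terms tend to $1/2$. For $p\ge1-c_0$ we therefore
have $R\ge1$, and hence a nonpositive difference, with probability at least $1-p$.

\paragraph{The reverse inequality} The theorem of~\cite{IEM18} is one-sided, but
for $k\le d$ the law of $R$ gives the other side too. Let $0<s\le1$. Using
$-\log(1-x)\le x+x^2$ on $[0,\frac12]$,
\[
  \Pr(R\ge1+s)\le e^{-ds(1+s)/4}\,\mathbb{E}\,e^{dsR/4}
  =e^{-ds(1+s)/4}(1-s/2)^{-d/2}\le e^{-ds^2/8}.
\]
Hence $\big|\inner{\lsq}{g}-\inner{\nes}{g}\big|\le s\,\inner{\lsq}{g}$ with
probability at least $1-2e^{-ds^2/8}$.

\end{document}
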